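# Representing Edge Flows on 3-Connected Graphs of Small Degree via Cycle Covers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The flow representation learning problem asks for the smallest number of 2-cells whose boundaries approximate given flows on a graph. Any solution has to cover the part of the graph that carries the flows. We show that on 3-connected graphs of small degree this is almost the only requirement. Let such a graph have $n$ nodes and maximum degree $\Delta$. If $k$ cycles cover the nodes that carry $s$ gradient-free flows, then $k\,Q\,s\log(2/\varepsilon)$ cells represent these flows with relative error $\varepsilon$, where $Q=\exp(O(\sqrt{\log n\,\log(\Delta\log n)}))$. For bounded degree, $Q=n^{o(1)}$. As a consequence, for every 3-connected graph of bounded degree and every $\varepsilon\le n^{-4}$, we determine the worst-case number of cells up to a factor $n^{o(1)}$. For $\log n\le\Delta\le n^{1/3}$, the factor $Q$ is optimal up to the constant in the exponent, even on planar graphs. The result fails for 2-connected graphs.

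## 1 Introduction

Traffic, payments and data packets are naturally recorded as flows on the edges of a graph. The gradient part of such a flow is described by node potentials. To describe the cyclic part, one can attach 2-cells along simple cycles and expand the flow in their boundaries. Hoppe and Schaub [1] asked for the smallest number of cells that achieves a given accuracy. They proved that this problem is NP-hard, proposed heuristics, and raised the question of how expressive the resulting complexes are.

Hardness does not tell us what determines the optimum, or whether a small optimum is evidence of structure in the data. One constraint is immediate: the cells have to reach the nodes that carry the flow. This constraint ignores the flow values and appears to be very weak. In a Hamiltonian cubic graph, a single cycle reaches every node, while the cyclic flows form a space of dimension $n/2+1$.

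In this work, we show that on 3-connected graphs of small degree the covering constraint nearly determines the answer. Our main contributions are:

- On 3-connected graphs of degree $n^{o(1)}$, we show that the optimum of every instance is governed by a cycle cover number. The two agree up to an additional relative error $\delta$ and a factor $n^{o(1)}s\log(2/\delta)$, where $s$ is the number of flows (Theorem 1).
- For each such graph and each accuracy $\varepsilon\le n^{-4}$, we determine the worst-case number of cells up to a factor $n^{o(1)}$, including its dependence on $s$ and $\varepsilon$ (Theorem 2).
- We show that a superpolylogarithmic factor is unavoidable already for degree six, and that 3-connectivity is needed (Theorem 3).
- We deduce that $n^{o(1)}\log(1/\varepsilon)$ cells fit *any* cyclic flow, including pure noise, on a 3-connected Hamiltonian graph of bounded degree (Corollary 4).

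### 1.1 Related work

**Inferring cells from flows.** Sardellitti and Barbarossa [2] select cells from a list of candidates. The problem over all simple cycles is due to [1], and a faster heuristic is given in [3]. These works do not characterize its optimum.

**Decomposing flows.** The closest analogue of Theorem 1 is due to Cáceres et al. [4]. They show that an integer flow with values at most $U$ on an acyclic digraph is a signed combination of $O(w\log 2U)$ source–sink paths, where $w$ paths cover the edges. Like them, we use powers of two as coefficients. Their argument benefits from the fact that every walk in an acyclic digraph is a path, and on graphs with cycles they decompose into circulations. Our difficulty is that every cell must be a single simple cycle.

Decompositions without cancellation use $O(n\log\Delta)$ cycles for Eulerian digraphs [5], and $O(n)$ cycles and edges for graphs [6]. For bounded degree, a cycle basis already has size $O(n)$. Our bounds concern the range below this.

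**Paths through many chords.** Consider two paths joined by a matching of size $k$. Improving on Norin et al. [7], Bucić et al. [8] found a path that uses $k^{1-o(1)}$ matching edges. Lemma 5 is a version with polylogarithmic loss that provides independent choices along the path. Like [8], we contract subpaths to raise degrees.

We also borrow three further ideas. Grouping the chords of a cycle between pairs of subpaths appears in [9]. Counting walks to find cycles with color constraints appears in [10]. Using 3-connectivity to turn a path into cycles goes back to Bondy and Locke [11].

### 1.2 Outline

Sections 2 and 3 fix the notation and the problem. Section 4 describes the construction, and Section 5 states the results. Complete proofs are in the appendices.

## 2 Background and Preliminaries

**Graphs and flows.** Throughout, $G$ is a simple graph with $n\ge4$ nodes, $m$ edges and maximum degree $\Delta$. Its edges have reference orientations, and $\mathbf B_1$ is its incidence matrix. A *circulation* is a gradient-free flow, i.e., an element of $\ker\mathbf B_1$.

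Paths and cycles are simple, and once oriented they are identified with their signed edge vectors. *Disjoint* means node-disjoint. Logarithms have base two, $\lambda=\lceil\log n\rceil$, and $\|\cdot\|$ is the Frobenius norm.

**Fundamental cycles.** Let $T$ be a maximal forest of a subgraph $H$. Any values on the edges of $H$ outside $T$ extend uniquely to a circulation on $H$, namely the corresponding combination of fundamental cycles. Integer values of modulus at most $U$ give an integer circulation with entries of modulus at most $mU$.

**Connectivity.** We use two standard results [12]. By the *fan lemma*, if $G$ is 3-connected, $|X|\ge3$ and $y\notin X$, then there are three paths from $y$ to $X$ that share only $y$ and meet $X$ only in their last nodes. By the *tree packing theorem*, a $2k$-edge-connected multigraph has $k$ edge-disjoint spanning trees.

## 3 Problem Formulation

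Let the columns of $\mathbf F\in\mathbb R^{m\times s}$ be circulations. A cell complex on $G$ is given by a set of cycles, its 2-cells. Its *loss* is the norm of the harmonic part of $\mathbf F$. Equivalently, it is the distance from $\mathbf F$ to the matrices whose columns lie in the span of the cells. We compare two quantities:

- $\operatorname{opt}(\mathbf F,\varepsilon)$ is the least number of cells in a complex with loss below $\varepsilon$. This is problem $\mathscr P_1$ of [1].
- $\operatorname{cov}(\mathbf F,\varepsilon)$ is the least number of cycles whose combined node set $S$ has the following property: $\mathbf F$ has distance below $\varepsilon$ from a matrix of circulations supported in $G[S]$.

The second quantity allows arbitrary circulations on the covered nodes. On a Hamiltonian graph it is always at most one.

To describe a graph independently of the data, we put

$$\kappa_G(s,\varepsilon)=\max_{\|\mathbf F\|\le1}\operatorname{opt}(\mathbf F,\varepsilon),\qquad \rho_G(b)=\min\,(kb+u).$$

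The minimum is over all families of $k\ge0$ cycles, and $u$ is the number of nodes that the family leaves uncovered.

Finally, for a sufficiently large absolute constant $C$, let

$$Q=\exp\Bigl(C\sqrt{\log n\,\log(\Delta\log n)}\Bigr).$$

We call a quantity *small* if it satisfies such a bound for some absolute constant. Both $\Delta$ and $\lambda$ are small, and so are sums and products of boundedly many small quantities.

## 4 Algorithmic Approach

For an integer circulation $f$, let $\operatorname{cost}(f)$ be the least number of cycles of which $f$ is an integer combination. The cost is subadditive.

For a family $\mathcal Z$ of disjoint cycles, a *signed sum* is a combination with coefficients in $\{0,\pm1\}$. Let $\tau(\mathcal Z)$ be the largest cost of a signed sum. Binary expansion gives

$$\operatorname{cost}\Bigl(\sum_{Z\in\mathcal Z}a_ZZ\Bigr)\le\tau(\mathcal Z)\log 2U\qquad\text{for integers }|a_Z|\le U,\ U\ge1.\tag{1}$$

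**Necklaces.** A *necklace* consists of a path or cycle $p$, its *string*, and disjoint cycles, its *beads*. The intersection of each bead with $p$ must be a path with at least one edge. The necklace is *open* if $p$ is a path, and *closed* otherwise.

*Flipping* a bead reroutes the string along the other arc of that bead. Beads can be flipped independently, so every signed sum of beads is the difference of two strings. In particular,

$$\tau(\mathcal Z)\le2\quad\text{if }\mathcal Z\text{ is the set of beads of a closed necklace.}\tag{2}$$

A closed necklace therefore lets a few cells adjust many flow values at once.

**Pendants and ears.** Let $R$ be a cycle. A *pendant* of $R$ is an open necklace whose intersection with $R$ is exactly one end of its string. An *ear* of $R$ is an open necklace whose intersection with $R$ consists of exactly the two distinct ends of its string. A *chord* is an ear without beads, so chords may be long paths.

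**The construction.** We combine three operations.

1. A cycle with many disjoint chords contains many beads. They lie on a closed necklace or on a much smaller number of pendants.
2. Using 3-connectivity, we express the beads of pendants through the beads of ears.
3. We apply the first operation to the strings of these ears. This joins the ears into closed necklaces or into far fewer pendants, and we return to the second operation.

With the resulting beads, we cancel the flow on all edges that touch a given cycle. We do this for each cycle of the cover in turn.

## 5 Theoretical Considerations

### 5.1 Covering suffices

**Theorem 1.** *Let $G$ be 3-connected.*

*(a) Let $R_1,\dots,R_k$ be cycles, and let $f$ be an integer circulation with $\|f\|_\infty\le U$, where $U\ge1$. There is an integer circulation $g$ with $\operatorname{cost}(g)\le kQ\log 2U$ such that $f-g$ vanishes outside the support of $f$ and on every edge with an end on some $R_i$. In particular, $g=f$ if the cycles cover the nodes of the support of $f$.*

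*(b) For every matrix $\mathbf F$ of $s$ circulations and all $\varepsilon,\delta>0$,*

$$\operatorname{cov}(\mathbf F,\varepsilon+\delta)\le\operatorname{opt}(\mathbf F,\varepsilon+\delta)\le Q\,s\,\log\bigl(2+\|\mathbf F\|/\delta\bigr)\operatorname{cov}(\mathbf F,\varepsilon).$$

The proof is in Appendices A–C. Each pass through the second and third operations multiplies the cost by $\Delta\lambda^{O(1)}$ and divides the number of pendants by a parameter $\Lambda$. Using the closed necklaces costs an additional term proportional to $\Lambda$. Balancing these two effects gives $Q$.

### 5.2 The number of cells that a graph requires

**Theorem 2.** *Let $G$ be 3-connected, $s\ge1$, $0<\varepsilon\le n^{-4}$, and $b=s\log(1/\varepsilon)$. For an absolute constant $c>0$,*

$$\frac{c\,\rho_G(b)}{\log^2n}\le\kappa_G(s,\varepsilon)\le Q\,\rho_G(b).$$

Thus each part of the graph is paid for either by $b$ cells per covering cycle or by one cell per node, up to the stated factors. The lower bound is a volume argument (Appendix D). It shows in particular that the linear dependence on $s\log(1/\varepsilon)$ is needed as long as $b\le n$.

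### 5.3 Tightness

**Theorem 3.** *Let $\Delta\ge6$ and $n\ge\Delta^3$. There is a 3-connected planar Hamiltonian graph with at most $n$ nodes and maximum degree $\Delta$, carrying a $\{0,\pm1\}$-valued circulation $f$ with*

$$\operatorname{opt}(f,1)\ge\tfrac14\exp\bigl(c\sqrt{\log n\,\log\Delta}\bigr),$$

*where $c>0$ is absolute. If only 2-connectivity is required, there are planar Hamiltonian examples of maximum degree three with $\operatorname{opt}(f,1)\ge n/4$ for every $n\ge8$ divisible by four.*

The proof is in Appendix E. For $\log n\le\Delta\le n^{1/3}$, the exponent in $Q$ is therefore correct up to a constant factor. For fixed $\Delta\ge6$, it is correct up to a factor $O(\sqrt{\log\log n})$.

### 5.4 Consequences for cell inference

**Corollary 4.** *Let $\mathbf F$ consist of $s$ circulations with $\|\mathbf F\|\le1$, and let $0<\varepsilon\le1/2$.*

1. *If $G$ is 3-connected and Hamiltonian with $\Delta=n^{o(1)}$, then $\operatorname{opt}(\mathbf F,\varepsilon)\le n^{o(1)}s\log(1/\varepsilon)$. This includes all 4-connected planar graphs of such degree.*
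2. *If $G$ is 3-connected and cubic, then $\operatorname{opt}(\mathbf F,\varepsilon)\le n^{1/5+o(1)}s\log(1/\varepsilon)$.*

*Proof.* We apply Theorem 1(b) with both error parameters equal to $\varepsilon/2$. In the first case one cycle covers all nodes, and 4-connected planar graphs are Hamiltonian [13].

For the second case, Liu, Yu and Zhang [14, Theorem 1.1] prove that a 3-connected cubic graph with nonnegative integer node weights of total $w$ has a cycle of weight at least $w^{0.8}$. Give weight one to the uncovered nodes. Then $O(w^{0.2})$ cycles halve their number $w$, so $O(n^{0.2})$ cycles cover all nodes. ∎

Suppose that flows on a graph as in part 1 are generated by $n^{\Omega(1)}$ true cells plus arbitrary noise, and that $s\log(1/\varepsilon)=n^{o(1)}$. An optimal complex then has only $n^{o(1)}$ cells, so it misses almost all true cells while fitting the noisy data. This statement concerns exact optima, and not the heuristics of [1, 3].

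### 5.5 Time complexity

Given the covering cycles, the proof of Theorem 1(a) runs in expected time polynomial in $n$, $k$ and $\log U$. The number of recursive calls is small, hence polynomial. The fans in Lemma 9 are minimum-cost flows.

In Lemma 5, a walk built by uniform random choices has any prescribed color set with probability at most $2^{-\lambda}\le1/(2h)$. Hence $O(h)$ samples suffice in expectation to find the two walks. The last step of that lemma can be done by conditional expectations. All other steps are greedy.

## 6 Conclusion

On 3-connected graphs of small degree, the optimal number of cells mainly measures how hard it is to cover the flows by cycles. The flow values enter only through the number of flows and the required precision. Sparsity of the boundary matrix, which [1] suggests as an alternative objective, may therefore be better suited to finding interpretable cells.

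Our results are asymptotic and the constants are large. They do not provide an efficient way to find a good cover. It remains open whether $Q$ can be made polylogarithmic for cubic graphs, and which quantity should replace the cover number when the graph has 2-node cuts.

## A Finding Necklaces

Put $L=200\lambda^2$, $q_0=768L\lambda^3$ and $q=8\lambda q_0=O(\lambda^6)$.

**Lemma 5.** *Let $A$ and $B$ be disjoint paths in $G$, joined by $k$ disjoint $A$–$B$ paths, called links. Their union contains an open necklace whose string has the same ends as $A$ and which has at least $\lfloor k/q_0\rfloor$ beads. Every bead contains a link.*

*Proof.* We may assume $k\ge q_0$. Let $h=\lfloor k/L\rfloor\ge k/(2L)$. It suffices to find $h/(384\lambda^3)$ beads.

**Choosing detours.** Take $h$ disjoint subpaths of $B$, called *hubs*, each containing the ends of exactly $L$ links. Number the other ends of these links $1,\dots,hL$ along $A$ and call them *points*. Each point belongs to the hub at the other end of its link.

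A *gap* is an interval $[x,y]$ between two consecutive points of the same hub, which we identify with a subpath of $A$. Its *detour* is the $x$–$y$ path through the two links and the hub. There are at least $hL/2$ gaps. Hence, for some $j$, there are $g\ge hL/(2\lambda)$ gaps with $2^j\le y-x<2^{j+1}$. Discard all other gaps.

Repeatedly select the remaining gap with the smallest left end. After each selection, remove all gaps whose left ends lie in the selected gap, and all gaps of its hub. The selected gaps $J_1,\dots,J_r$ are disjoint and belong to distinct hubs, which we call *used*. If $r\ge g/(2L)$, these gaps and their detours form at least $h/(4\lambda)$ beads on $A$, and we are done.

Otherwise, at least $g/2$ gaps belong to unused hubs. The left end of each lies in the interior of some $J_i$. Left ends from the same hub are at least $2^j$ apart, so one $J_i$ contains at most two of them. We can therefore mark at least $g/4\ge hL/(8\lambda)$ points of unused hubs, all interior to the $J_i$, so that no hub has two marked points in the same $J_i$.

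**An auxiliary graph.** In each $J_i$, divide the marked points into consecutive groups of size $L$ and at most one smaller group. The subpath of $A$ spanned by a group is a *segment* of *color* $i$. There are at most $h+r\le2h$ segments.

Let $\Gamma$ be the bipartite graph on hubs and segments with one edge for each marked point. It has at most $3h$ nodes and maximum degree at most $L$. The edges at any hub lead to segments of distinct colors.

We claim that every subgraph of $\Gamma$ with at least $hL/(16\lambda)$ edges contains a cycle with at most $2\lambda$ segments on which some color occurs exactly once. Since $L/(48\lambda)\ge3\lambda$, we may pass to a subgraph of minimum degree at least $3\lambda$. From a fixed hub $b_0$, form walks

$$b_0\,\sigma_1\,b_1\cdots\sigma_\lambda\,b_\lambda.$$

Here $\sigma_i$ is any neighbor of $b_{i-1}$ whose color is new to the walk. The hub $b_i$ is the first neighbor of $\sigma_i$ other than $b_{i-1}$, in a fixed order.

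There are at least $(2\lambda)^\lambda$ such walks, each determined by its sequence of colors. They have at least $(2\lambda)^\lambda/\lambda!\ge2^\lambda>h$ different color sets. So two walks with different color sets end at the same hub. Together they form a closed walk on which some color occurs exactly once, say at $\sigma$. The two hubs next to $\sigma$ are distinct, and the rest of the closed walk contains a path between them. This proves the claim.

**Choosing the string.** Deleting the nodes of such a cycle removes at most $4\lambda L$ edges. Thus $\Gamma$ contains at least $h/(64\lambda^2)$ disjoint cycles as in the claim. They correspond to disjoint cycles of $G$ that consist of links and nontrivial subpaths of segments and unused hubs. These cycles avoid the detours of all $J_i$.

Independently for each $i$, keep $J_i$ in $A$ with probability $1/(2\lambda)$, and replace it by its detour otherwise. One of our cycles is a bead of the resulting path if a color that occurs once on it is kept and its other colors are replaced. This has probability at least

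$$\frac1{2\lambda}\Bigl(1-\frac1{2\lambda}\Bigr)^{2\lambda-1}\ge\frac1{6\lambda}.$$

Some outcome therefore has at least $h/(384\lambda^3)$ beads. ∎

**Lemma 6.** *Let $\Lambda\ge q$, and let $H$ be the union of a cycle $R$ and $k\ge1$ disjoint chords. Then $H$ contains one of the following:*

1. *a closed necklace with at least $k/(q\Lambda)$ beads;*
2. *a cycle $R'$ with at most $k/\Lambda$ disjoint pendants that have at least $k/q$ beads in total, and whose strings begin and end at nodes of $R$.*

*In both cases, every bead contains one of the chords.*

*Proof.* Number the chord ends $0,\dots,2k-1$ along $R$. The *level* of a chord is the highest binary digit in which its two ends differ. Keep at least $k/\lambda$ chords of one level, and group them into *blocks* according to the higher digits. Different blocks occupy disjoint subpaths of $R$. Within a block, all left ends precede all right ends.

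Let $\beta$ be the number of blocks. One chord from each block, together with the subpath between its ends, gives $\beta$ beads on $R$. So we may assume $\beta<k/(q\Lambda)$.

In each block, take the chord with the first left end $a$, and let $b$ be its right end. Replace the subpath of $R$ from $a$ to $b$ by this chord. Doing this in all blocks gives a cycle $R'$. Call another chord of the block *inner* if its right end precedes $b$, and *outer* otherwise. One of the two kinds comprises at least $(k/\lambda-\beta)/2\ge k/(4\lambda)$ chords. We apply Lemma 5 to the chords of that kind in every block that has any.

For inner chords, let $A$ run from $a$ to the last of their left ends, and let $B$ be spanned by their right ends. The resulting necklace meets $R'$ only in $a$, so it is a pendant.

For outer chords, let $A$ be spanned by their right ends and $B$ by their left ends. Then $A$ is a subpath of $R'$, and the necklace meets $R'$ only within $A$. Substituting the strings into $R'$ gives a closed necklace.

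In either case, there are at least $k/(4\lambda q_0)-\beta\ge k/q$ beads. ∎

## B Closing Necklaces

In Appendices B–D, the graph $G$ is 3-connected. For real $k\ge0$, let $\operatorname{pen}(k)$ be the maximum of $\tau(\mathcal Z)$, where $\mathcal Z$ is the set of all beads of at most $k$ disjoint pendants of some cycle of $G$. Define $\operatorname{ear}(k)$ in the same way for ears. Both functions are nondecreasing and vanish for $k<1$.

**Lemma 7.** *For $\Lambda\ge q$, we have $\operatorname{ear}(k)\le\lambda q\,\bigl(2\Lambda+\operatorname{pen}(k/\Lambda)\bigr)$.*

*Proof.* Apply Lemma 6 to the strings of the ears, and choose one chord in each resulting bead. A node where such a bead leaves its string is either an end of that string or has degree three in $H$. It is therefore not an interior node of a chord. So the chosen chord lies in one of the two arcs of the bead, and after flipping we may assume that it lies on the string.

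Now discard these auxiliary beads, and restore the original beads of the ears whose strings were chosen. An original bead meets $H$ only within the string of its own ear. We thus obtain either a closed necklace, or at most $k/\Lambda$ disjoint pendants of $R'$.

In the first case, we have handled all beads of at least a $1/(q\Lambda)$ fraction of the ears at cost $2$. In the second case, we have handled at least a $1/q$ fraction at cost $\operatorname{pen}(k/\Lambda)$. Remove these ears and repeat, starting again from the original cycle. There are at most $n/2$ ears, so the first case occurs at most $\lambda q\Lambda$ times and the second at most $\lambda q$ times. ∎

For the converse direction we need to pair up nodes in a forest.

**Lemma 8.** *Let $T$ be a forest in $G$ with one root in each tree. Place tokens on nodes of $T$, so that the tokens at a node $v$ correspond to distinct edges of $G$ at $v$ outside $T$. Then each token can be assigned to one path in $T$, its route, with the following properties. Every route either joins its two tokens and avoids the roots, or joins its single token to a root. The routes can be partitioned into $\Delta$ classes of disjoint paths.*

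*Proof.* Work from the leaves upwards. A node other than a root pairs the tokens it holds and passes at most one to its parent. Tokens at a root stay there. The movements of the tokens define the routes, which may be single nodes.

Every token that visits $v$ accounts for a different edge at $v$, so at most $\Delta$ routes contain $v$. Color the routes greedily, in order of increasing depth of their highest nodes. Every earlier route that meets the current one contains the highest node of the current one. Hence $\Delta$ colors suffice. ∎

**Lemma 9.** *We have $\operatorname{pen}(k)\le162\,\Delta\log(2n)\operatorname{ear}(k)$.*

*Proof.* Let $N_i$ be at most $k$ disjoint pendants of $R$, each with at least one bead. Let the string of $N_i$ run from $y_i$ to $x_i\in V(R)$.

Delete the nodes of $R$ and of all pendants from $G$. A remaining component is *private* to $i$ if all its neighbors lie in $N_i$. Let $V_i$ consist of the nodes of $N_i$ and of its private components. The sets $V_i$ are disjoint, induce connected subgraphs, and satisfy $V_i\cap V(R)=\{x_i\}$.

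An *exit necklace for $i$* is an open necklace whose string runs from $x_i$ to a node outside $V_i$, and whose beads and remaining nodes lie in $V_i$.

**Step 1.** *Every signed sum of beads of $N_i$ is a sum of $54$ terms. Each term is an integer combination of the beads of an exit necklace for $i$, with coefficients of modulus at most $n$.*

Let $X=(V(G)\setminus V_i)\cup\{x_i\}$. This set contains $V(R)$, so there is a fan of three paths from $y_i$ to $X$. We can make one of them end in $x_i$: if none does, follow the string from $x_i$ until it first meets the fan, and reroute one path there.

Among all fans with $x_i$ as an end, choose one with the fewest edges outside $N_i$. Call its paths $W^0,W^1,W^2$, where $W^0$ ends in $x_i$. Their union is a tree $T$. The strings of our exit necklaces will be $W^0\cup W^1$ and $W^0\cup W^2$.

A signed sum of beads is the difference of two $y_i$–$x_i$ paths in $N_i$. It therefore suffices to write $p-W^0$ as a sum of $27$ terms for each such path $p$. A *rung* is a nontrivial subpath of $p$ with both ends in $T$ and no other node or edge in $T$. Each rung closes a unique cycle with $T$. Since a tree carries no nonzero circulation, $p-W^0$ is the sum of these cycles, suitably oriented.

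*Rungs with both ends on one path $W^a$.* We could reroute $W^a$ along such a rung. By minimality, the bypassed subpath lies in $N_i$. So the cycle of the rung lies in $N_i$ and is one of its beads. Distinct rungs give distinct, hence disjoint, beads. Each of them meets $T$ in just one nontrivial subpath of $W^a$. This gives one term for each $a$, and three in total.

*Rungs from $W^a-y_i$ to $W^b-y_i$, where $a\ne b$.* Two disjoint rungs of this kind *cross* if their ends occur in opposite orders on $W^a$ and $W^b$. In that case we could exchange the tails of the two paths along the rungs. This gives a fan with the same ends that omits the two subpaths between the rungs.

By minimality, both subpaths lie in $N_i$. Together with the two rungs they form a bead of $N_i$. A rung lies in at most one bead, so it crosses at most one other rung. It also shares a node with at most two other rungs. For each pair $\{a,b\}$, the rungs thus split into four classes of disjoint, noncrossing rungs.

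Order one class away from $y_i$. Let $\Phi_1,\Phi_2,\dots$ be the cycles of its rungs, all oriented away from $y_i$ on $W^a$, and put $\Phi_0=0$. Each $S_t=\Phi_t-\Phi_{t-1}$ is a cycle. A signed sum of the $\Phi_t$ is an integer combination of the $S_t$ with coefficients of modulus at most $n$. The $S_t$ with odd $t$ are disjoint, and so are those with even $t$.

One of the strings $W^0\cup W^1$ and $W^0\cup W^2$ contains exactly one of the paths $W^a,W^b$. Every $S_t$ meets this string in a single nontrivial subpath. Moreover, $S_t$ lies in $V_i$, because no rung contains the last node of $W^1$ or $W^2$. So each class gives two terms.

Altogether there are $3+3\cdot4\cdot2=27$ terms.

**Step 2.** *If $M_i$ is an exit necklace for each $i$, then the set $\mathcal Z$ of all their beads satisfies $\tau(\mathcal Z)\le3\Delta\operatorname{ear}(k)$.*

Let $z_i\notin V_i$ be the last node of the string of $M_i$. There is a path from $z_i$ to $R$ that avoids $V_i$ and meets at most one other set $V_j$:

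- If $z_i\in V_j$, go to $x_j$ within $V_j$.
- If $z_i\in V(R)$, take the trivial path.
- Otherwise, $z_i$ lies in a component that is not private. Go through it to a neighbor outside $N_i$, and continue as in one of the first two cases.

If this path meets $V_j$, join the indices $i$ and $j$. Every subgraph of the resulting graph has at most as many edges as nodes, so the indices can be properly colored with three colors.

Fix a color class $I$. In $G-\bigcup_{i\in I}V_i$, every $z_i$ with $i\in I$ is still connected to $R$. Take a forest in this graph that contains these $z_i$ and in which each tree has exactly one node of $R$, its root. Put a token on $z_i$, corresponding to the last edge of the string of $M_i$, and apply Lemma 8.

A route from $z_i$ to a root extends $M_i$ to an ear of $R$. A route from $z_i$ to $z_j$ joins $M_i$ and $M_j$ into an ear. Disjoint routes give disjoint ears. Thus $\mathcal Z$ is partitioned among $3\Delta$ families of at most $k$ disjoint ears, which proves Step 2.

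Finally, take a signed sum of the beads of all $N_i$. For each of the $54$ positions in Step 1, add the corresponding terms over all $i$. By Step 2 and (1), each of these sums costs at most $3\Delta\operatorname{ear}(k)\log 2n$. ∎

**Proposition 10.** *The quantity $\operatorname{pen}(n)$ is small.*

*Proof.* By Lemmas 7 and 9, there is $K=O(\Delta\lambda^8)$ with $K\ge q$ such that

$$\operatorname{pen}(k)\le K\bigl(\Lambda+\operatorname{pen}(k/\Lambda)\bigr)\qquad\text{for all }\Lambda\ge q.$$

Take $\Lambda=\max\{K,2^{\sqrt{\log n\log K}}\}$, which is small. After $D\le1+\sqrt{\log n/\log K}$ iterations, the argument drops below one. Hence

$$\operatorname{pen}(n)\le\Lambda(K+\dots+K^D)\le2\Lambda K^D\le2\Lambda^3.\qquad∎$$

## C Proof of Theorem 1

**Lemma 11.** *Let $R$ be a cycle, and let $f$ be an integer circulation with $\|f\|_\infty\le U$, where $U\ge1$. Suppose that deleting $V(R)$ from the support of $f$ leaves a forest. Then $\operatorname{cost}(f)\le Q'\log 2U$ for a small $Q'$.*

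*Proof.* Let $H$ be the union of $R$ and the support of $f$. Every edge of the support lies on a cycle of the support, and this cycle meets $R$. So $H$ is connected. Put $\mu=|E(H)|-|V(H)|$ and suppose that $\mu>0$.

We first find a family $\mathcal Z$ of $\Omega(\mu/(\Delta q)^2)$ disjoint cycles in $H$, all different from $R$, with $\tau(\mathcal Z)\le2+\operatorname{pen}(n)$.

Extend the forest $H-V(R)$ to a spanning forest of $H$ whose roots are the nodes of $R$. Exactly $\mu$ edges of $H$ lie neither in this forest nor in $R$. Each has an end on $R$, and we put a token on its other end. Lemma 8 gives at least $\mu/(2\Delta)$ disjoint routes.

Adding the edges of its tokens turns each route into a chord of $R$ or into a cycle that meets $R$ in one node. These subgraphs are edge-disjoint, and they can share nodes only on $R$. Each therefore meets at most $2(\Delta-1)$ others, and we can select at least $\mu/(4\Delta^2)$ disjoint ones.

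If at least half of them are cycles, let $\mathcal Z$ consist of these cycles. Each is a pendant with one bead, whose string is one of its edges at $R$. Otherwise, apply Lemma 6 with $\Lambda=q$ to the chords, and let $\mathcal Z$ be the set of beads. In both cases $\mathcal Z$ is as claimed.

In each cycle of $\mathcal Z$, choose an edge outside $R$. Subtract the multiple of the cycle that makes $f$ vanish on this edge, and delete the edge from $H$. As the cycles are disjoint, $\|f\|_\infty$ at most doubles, $H$ stays connected, and $\mu$ decreases by $|\mathcal Z|$. The graph $H-V(R)$ is still a forest, so we can repeat this step.

After $r=O(\Delta^2q^2\lambda)$ rounds we reach $\mu=0$. Then $R$ is the only cycle of $H$, and the remaining circulation is an integer multiple of $R$. By (1), the total cost is at most

$$1+r\,\bigl(2+\operatorname{pen}(n)\bigr)\,(r+\log 2U).$$

Proposition 10 completes the proof. ∎

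*Proof of Theorem 1(a).* Let $G_0$ be the support of $f$, and let $G_i=G_{i-1}-V(R_i)$. Choose maximal forests $T_i$ of $G_i$ such that $T_i\supseteq T_{i-1}-V(R_i)$. Let $f_i$ be the circulation on $G_i$ that agrees with $f$ on the edges of $G_i$ outside $T_i$. Then $f_0=f$, every $f_i$ is an integer circulation, and $\|f_i\|_\infty\le mU$.

An edge of $G_i$ outside $T_i$ is also outside $T_{i-1}$, so $f_{i-1}-f_i$ vanishes on it. Deleting $V(R_i)$ from the support of $f_{i-1}-f_i$ therefore leaves a subgraph of $T_i$. By Lemma 11, this difference costs at most $Q'\log(4mU)\le Q\log 2U$. Take $g=f-f_k$. ∎

*Proof of Theorem 1(b).* The first inequality holds because the span of a set of cells is supported on their edges.

For the second, we may assume $k=\operatorname{cov}(\mathbf F,\varepsilon)\ge1$. Since $m$ cells always suffice, we may also assume $s\le m$. Let $S$ be the node set of an optimal cover. Project the columns of $\mathbf F$ orthogonally onto the circulations on $G[S]$. The result $\mathbf F'$ satisfies $\|\mathbf F-\mathbf F'\|<\varepsilon$ and $\|\mathbf F'\|\le\|\mathbf F\|$.

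Fix a maximal forest of $G[S]$. Round the entries of $\mathbf F'$ outside this forest towards zero, to multiples of $\eta=\delta/m^2$, and extend them to a matrix $\mathbf F''$ of circulations on $G[S]$. Every entry changes by at most $m\eta$, so

$$\|\mathbf F'-\mathbf F''\|\le\sqrt{ms}\,m\eta\le\delta.$$

The entries of $\mathbf F''/\eta$ are integers of modulus at most $m^3\|\mathbf F\|/\delta$. Apply part (a) to each column, and absorb the additional factor $O(\lambda)$ into $Q$. ∎

## D Proof of Theorem 2

**Upper bound.** If $s>m$, then $\rho_G(b)=n$, and $m\le\Delta n$ cells suffice. Otherwise, take $k$ cycles that attain $\rho_G(b)=kb+u$. Round $\mathbf F$ as above with $S=V(G)$ and $\delta=\varepsilon/2$, and apply Theorem 1(a) to each column. This uses $O(Qkb)$ cells. The remainders are circulations on the $u$ uncovered nodes, and a cycle basis with at most $\Delta u$ cells represents all of them. Enlarging $C$ gives the bound.

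**Lower bound.** Write $\kappa=\kappa_G(s,\varepsilon)\ge1$. Let $S$ be a set of nodes, and suppose that every cycle has at most $g$ nodes in $S$, where $g\ge b$. We claim that

$$|S|\le20\,\kappa\lambda g/b.\tag{3}$$

Following Jaeger [15], double every edge and apply the tree packing theorem. This gives three spanning trees such that every edge of $G$ is missed by one of them. At least $3|S|/2$ edges meet $S$. So some spanning tree misses a set $D$ of at least $|S|/2$ edges that meet $S$.

Using fundamental cycles, every $\mathbf X\in\mathbb R^{D\times s}$ with $\|\mathbf X\|\le1/m$ extends to a matrix of circulations of norm at most one. A cycle uses at most $2g$ edges of $D$. Hence cycles have at most $(2m+1)^{2g}\le2^{4g\lambda}$ different restrictions to $D$, counting the zero vector.

It follows that the ball of radius $1/m$ in $\mathbb R^{D\times s}$ lies within distance $\varepsilon$ of a union of at most $2^{4g\lambda\kappa}$ subspaces, each of dimension at most $\kappa s$. The part of such a subspace inside the ball has an $\varepsilon$-net of size at most $(3/(m\varepsilon))^{\kappa s}\le2^{\kappa b}$. The balls of radius $2\varepsilon$ around all net points cover the original ball. Comparing volumes and using $2m\le\varepsilon^{-1/2}$ gives

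$$2^{4g\lambda\kappa+\kappa b}\ge(2m\varepsilon)^{-|D|s}\ge2^{|D|b/2}.$$

Thus $|S|\le2|D|\le4\kappa+16\kappa\lambda g/b$, which proves (3).

Now cover the nodes greedily, and let $S$ be the set of uncovered nodes. As long as $|S|>20\kappa\lambda$, inequality (3) shows that some cycle covers at least a fraction $\theta=b/(20\kappa\lambda)$ of $S$. If this ever happens, then $\theta\le1$. The process therefore stops after at most $(\lambda+1)/\theta$ cycles, and

$$\rho_G(b)\le20\kappa\lambda(\lambda+1)+20\kappa\lambda=O(\kappa\log^2n).\qquad∎$$

## E Proof of Theorem 3

If $f$ has values in $\{0,\pm1\}$, then every complex with loss below one covers all edges of the support of $f$. We construct graphs in which each cycle contains only a small fraction of certain marked edges. The recursive replacement of nodes is in the style of Bondy and Simonovits [16].

**The base graph.** Put $d=\Delta-2\ge4$, $j=\lfloor\sqrt{\log n/(3\log d)}\rfloor\ge1$ and $\ell=d^j$. The graph $G_1$ consists of the cycle

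$$v\,a_1\cdots a_{d\ell}\,z\,b_\ell\cdots b_1\,v,$$

the edge $vz$, and the $d\ell$ *spokes* $a_tb_{\lceil t/d\rceil}$. It has maximum degree $\Delta$. It is planar, since we can draw the spokes inside the cycle and $vz$ outside.

The graph $G_1$ is also 3-connected. Deleting two nodes leaves at most two arcs of the cycle. If one $a$-node and one $b$-node were deleted, then $vz$ joins the arcs. Otherwise, if two arcs remain, a spoke joins them.

Every cycle contains at most two spokes at each $b$-node, and hence at most a $2/d$ fraction of all spokes. In the outerplanar graph $G_1-vz$, a cycle through a spoke stays on one side of that spoke. So a cycle that avoids $vz$ contains at most two spokes, which is at most a $1/(2\ell)$ fraction.

**The recursion.** To obtain $G_i$, replace every $a$-node of $G_1$ by a copy of $G_{i-1}-v$. Attach the three edges of the $a$-node to the three former neighbors of $v$, with the spoke attached to $z$.

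This preserves planarity, the maximum degree, and the existence of a Hamilton cycle that avoids $vz$. Each replacement also preserves 3-connectivity. Indeed, if one node is deleted on each side of the new 3-edge cut, both sides stay connected and one cut edge survives. If both nodes are deleted on one side, the other side acts as a single node of a 3-connected graph.

The graph $G_j$ has at most $(2d\ell)^j\le d^{3j^2}\le n$ nodes.

**Marked edges.** In $G_1$, mark the spokes. In $G_i$ for $i>1$, mark exactly the edges that are marked in the copies. Let $\alpha_i$ be the largest fraction of the marked edges on a cycle of $G_i$. Let $\beta_i$ be the same maximum over cycles that avoid $vz$.

A cycle of $G_i$ that stays in one copy contains at most a fraction $\beta_{i-1}$. Any other cycle passes through each copy at most once, because a copy is attached by three edges. It therefore contracts to a cycle of $G_1$. In each visited copy it induces a cycle of $G_{i-1}$, which uses $vz$ exactly when the contracted cycle uses the spoke of that copy. Consequently,

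$$\alpha_i\le\frac2d\,\alpha_{i-1}+\beta_{i-1},\qquad\beta_i\le\frac1{2\ell}+\beta_{i-1}.$$

With $\alpha_1\le2/d$ and $\beta_1\le1/(2\ell)$, we obtain $\beta_i\le i/(2\ell)$ and

$$\alpha_j\le(2/d)^j+j/\ell\le2\,(2/d)^j.$$

A uniformly random even-degree subgraph of $G_j$ contains each edge with probability $1/2$, since there are no bridges. So some even-degree subgraph contains at least half of the marked edges. Orienting it along Euler tours gives a $\{0,\pm1\}$-valued circulation $f$ with

$$\operatorname{opt}(f,1)\ge\frac1{2\alpha_j}\ge\frac14\,d^{\,j/2}\ge\frac14\exp\bigl(c\sqrt{\log n\,\log\Delta}\bigr).$$

**The 2-connected example.** Take the ladder with $n/2$ rungs, and let $f$ be the sum of every other square, starting with the first. Then $f$ is nonzero on every rung. A cycle of the ladder contains at most two rungs, so $\operatorname{opt}(f,1)\ge n/4$. ∎
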